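# The Sparse Interactive Model Can Need Exponentially Fewer Entries than Sparsity or Low Rank Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse interactive model completes a matrix $F=X^TGY$ from side features $X,Y$ by penalizing the $\ell_1$ norm of $G\in\mathbb R^{a\times b}$ and the nuclear norm of $F$. It was proposed for the case where $F$ has low rank $r$ but $G$ does not. We prove that $O(r\log(ab))$ random entries recover both matrices exactly, however many interactions $G$ has. The assumptions are that the features are incoherent and well spread, and that the support of $G$ satisfies a null space condition for the fully observed matrix. When each incoherent feature has boundedly many interactions, a restricted eigenvalue condition suffices for a second algorithm, which halves its error with each batch of about that size. We construct redundant features that meet all these conditions and admit constant-rank $N\times N$ matrices with $\Theta(N)$ interactions. On these features the model needs $O(\log N)$ entries for exact recovery, which is optimal. Either penalty alone, both penalties placed on $G$, and every polyhedral regularizer need $\Omega(N)$.

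## 1 Introduction

Matrix completion asks for a low-rank matrix $F\in\mathbb R^{m\times n}$ given its entries on an index set $\Omega$. The standard convex approach is

$$\min_E \|E\|_*\quad\text{subject to}\quad R_\Omega(E)=R_\Omega(F),\tag{1}$$

where $R_\Omega$ keeps the observed entries and $\|\cdot\|_*$ is the nuclear norm. For an incoherent matrix of rank $r$, a random sample of $O(rN\log^2N)$ entries suffices, where $N=\max(m,n)$ [2, 4].

Side information lowers this cost. Inductive methods write $F=X^TGY$, where $X\in\mathbb R^{a\times m}$ and $Y\in\mathbb R^{b\times n}$ hold known features of the users and items, and they look for a low-rank $G$ [9, 19, 6, 20]. Their guarantees for exact recovery need at least order $r(a+b)$ entries. A group-sparse penalty can discard irrelevant features [15]. Sparse regression ignores the rank and, on well-conditioned designs, needs about $s\log(ab)$ entries when $G$ has $s$ nonzeros [8].

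Lu, Liang, Sun and Bi [11] proposed to combine the two structures in a particular way: an $\ell_1$ penalty on $G$, and a nuclear penalty on the completed matrix. Their motivation was that a sparse $G$ of high rank may generate an $F$ of low rank. Their exact recovery theorem does not reach this case, because it assumes features of full row rank, which forces $\operatorname{rank}G=\operatorname{rank}F$. Its $O(\log N)$ rate also contains the factor $r(a+b)$, so it shows no benefit from sparsity.

There was reason to doubt that the combination helps. The sum of the two norms of a single matrix was studied in [17]. Oymak et al. [16] showed that, over the class of sparse low-rank matrices, it needs the same order of measurements as the better norm alone; see also [14, 10]. Efficient methods that do better use additional structure, such as nested measurements [1] or a known Hankel subspace [5].

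In this paper we show that with redundant features the combination in [11] can be exponentially better than either penalty, uniformly over a model class. Our contributions are as follows.

(i) For incoherent, well-spread features, the program of [11] recovers $F$ and $G$ exactly from $O(r\log(ab))$ entries, provided the support of $G$ satisfies a null space condition that does not involve $\Omega$. The bound does not depend on the number of interactions. Recovery is stable under noise and corrupted features.

(ii) Suppose each feature has boundedly many interactions, and incoherent features satisfy a restricted eigenvalue condition. We give an algorithm whose sample size is linear in $r$, logarithmic in $ab$, and nearly logarithmic in the inverse accuracy.

(iii) We construct features on which the minimax sample complexity of a model class is $\Theta(\log N)$, attained by the program of [11]. On the same class, the inductive programs of [9, 19, 6] and all polyhedral regularizers need $\Omega(N)$ entries for exact recovery.

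## 2 The Interactive Model

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms. The matrix $H_M$ agrees with $H$ on the index set $M$ and is zero elsewhere. Unless it is said to be arbitrary, $\Omega$ consists of $T$ independent uniform indices $(i_t,j_t)$. Put

$$\|E\|_\Omega=\frac{\sqrt{mn}}T\sum_{t=1}^T|E_{i_tj_t}|.$$

We study the program

$$\min_{G,E}\ \|G\|_1+\lambda\|E\|_*\quad\text{subject to}\quad E=X^TGY,\quad \|E-F\|_\Omega\le\eta.\tag{2}$$

For $\eta=0$ this is the constrained formulation in [11, Section 2], before its quadratic relaxation.

Our theorems draw on three conditions with constants $K,\mu\ge1$. Each is also imposed on $Y$, with $(b,n)$ in place of $(a,m)$.

**A1 (incoherence).** $\|X\|\le K$ and $\|X\|_\infty\le\mu/\sqrt m$.

**A2 (spread).** $\|X^Tu\|_1\ge\sqrt m\,\|X^Tu\|_2/\mu$ for all $u$.

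**A3 (used only for lower bounds).** Every column of $X$ has squared norm at least $a/(\mu^2m)$.

The features may be linearly dependent. Following [7], we call an index set or a matrix *$D$-distributed* if it has at most $D$ elements, or nonzeros, in each row and each column.

Dependence among the features is what makes the problem new. If $X$ and $Y$ have full row rank and $F$ has rank $r$, then $r$ columns of $G$ span all the others. A $D$-distributed $G$ then has at most $rD^2$ nonzeros, and sparsity alone already accounts for a small sample size. With dependent features, $G$ can have full rank while $r$ stays constant.

## 3 Recovery Analysis

All proofs are in the supplementary materials.

### 3.1 Sample Complexity for Exact Recovery

Call an index set $M$ *$L$-identifiable* if

$$\|H_M\|_1\le\tfrac14\|H\|_1+L\|X^THY\|_*\qquad\text{for all }H\in\mathbb R^{a\times b}.\tag{3}$$

This is a robust null space property [8] of the map $G\mapsto X^TGY$, with the nuclear norm on its output. It says that $\ell_1$ minimization stably finds interactions supported on $M$ when the *whole* matrix is observed.

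**Theorem 1.** *Assume A1 and A2. Let $r\ge1$, $\lambda\ge2L>0$ and*

$$T\ge2^{15}\mu^8\lambda^2\,r\log(2ab).$$

*With probability at least $1-\exp(-T/(8\mu^8))$, the following holds for all $G_0$ simultaneously. If $G_0$ is supported on an $L$-identifiable set and $F=X^TG_0Y$ has rank at most $r$, then $(G_0,F)$ is the unique solution of (2) with $\eta=0$.*

The program is told neither the support nor the rank. The number of nonzero coefficients that it recovers may be far larger than the number of observations.

### 3.2 Sample Complexity for $\epsilon$-Recovery

**Theorem 2.** *Under the assumptions of Theorem 1, and on the same event, the following holds. Let $M$ be $L$-identifiable, let $G_0$ and $F$ be any matrices with $\|X^TG_0Y-F\|_\Omega\le\eta$, and put*

$$\zeta=\|(G_0)_{M^c}\|_1/\lambda+\sum_{i>r}\sigma_i(X^TG_0Y).$$

*Every solution $(\hat G,\hat E)$ of (2) satisfies*

$$\|\hat E-X^TG_0Y\|_F\le16\mu^2\eta+\zeta/\sqrt r,\qquad \|\hat G-G_0\|_1\le8\lambda(\zeta+8\mu^2\sqrt r\,\eta).$$

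This covers corrupted side information. Suppose $F=X_*^TG_0Y_*$ has rank at most $r$, with $G_0$ supported on $M$. Suppose also that each row of $X$ and $Y$ is within Euclidean distance $\delta\le1$ of the true feature. Then $\|F-X^TG_0Y\|_*\le3K\delta\|G_0\|_1$. This quantity bounds both $\zeta$ and the expected value of $\|F-X^TG_0Y\|_\Omega$. With $\eta$ of that order, the error is proportional to the corruption, and no additional entries are needed.

## 4 An Iterative Refinement Algorithm

A more familiar assumption than (3) is a restricted eigenvalue bound:

$$\|X^THY\|_F\ge\kappa\|H\|_F\quad\text{for all }D'\text{-distributed }H,\qquad D'=\lceil2^{12}DK^4/\kappa^2\rceil.\tag{4}$$

Program (2) can fail under (4), as the remark in Section C.3 shows. A sample size independent of the number of interactions is nevertheless achievable. Define

$$\rho(H)^2=\max\Big\{\sum_k\|H_{k\cdot}\|_1^2,\ \sum_l\|H_{\cdot l}\|_1^2\Big\},\quad C_1=2(1+D')^{\lceil K^4/\kappa^2\rceil},\quad \delta_0=\frac{\kappa^2}{2^{10}C_1K^2\sqrt r}.$$

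**Algorithm 1.** Start with $G=0$ and $e=e_0$, a known bound on $\|G_0\|_F$. Repeat:

1. Let $E$ be a best rank-$r$ approximation of $X^TGY$.
2. From a fresh batch of entries, form an entrywise median-of-means estimate $W$ of $X(F-E)Y^T$.
3. Find $G'$ such that
$$\rho(G'-G)\le\sqrt{2D}\,e,\quad \|X^TG'Y-E\|_*\le3K^2\sqrt r\,e,\quad \|X(X^TG'Y-E)Y^T-W\|_\infty\le\delta_0e.$$
4. Let $G$ be a nearest $D$-distributed matrix to $G'$ in Frobenius norm, and halve $e$.

Step 3 is a semidefinite feasibility problem. Step 4 is a maximum-weight bipartite matching problem with degree bounds.

**Theorem 3.** *Assume A1 and (4). Let $G_0$ be $D$-distributed, and let $F=X^TG_0Y$ have rank at most $r$. Run $t$ rounds with batches of $Cr\log(2abt/p)$ entries, where $C$ depends only on $K,\mu,\kappa,D$. With probability at least $1-p$, the output satisfies $\|G-G_0\|_F\le2^{-t}e_0$.*

Error $\epsilon e_0$ therefore takes $\lceil\log_2(1/\epsilon)\rceil$ batches. The $\epsilon$-recovery bound in [11], which allows arbitrary sampling distributions, is polynomial in $1/\epsilon$.

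## 5 Comparison on Synthetic Side Features

The next theorem shows that our assumptions are compatible with a full-rank $G$ and a constant-rank $F$.

**Theorem 4.** *For every $D\ge1$ there is a constant $C$ with the following property. For infinitely many $N$ there are $X,Y\in\mathbb R^{a\times N}$, with $N/C\le a\le N$, that satisfy A1–A3 with $K,\mu\le C$, and for which:*

*(a) Every $D$-distributed set is $C$-identifiable, and (4) holds with $\kappa\ge1/C$.*

*(b) There are invertible diagonal matrices $G_\xi$, $0<\xi<\frac12$, such that $F_\xi=X^TG_\xi Y$ has rank at most $C$. If $1\le s\le N/C$, every $G$ with at most $s$ nonzero rows satisfies*
$$\|X^TGY-F_\xi\|_F\ge\|F_\xi\|_F/(Cs^2)>0.$$

*(c) Let $\Omega$ be arbitrary, with at most $N/C$ entries. Some matrix $X^TGY\ne F_\xi$ with diagonal $G$ agrees with $F_\xi$ on $\Omega$. So does some matrix $X^TGY\ne F_\xi$ of rank at most $\operatorname{rank}F_\xi$.*

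*(d) Let $f$ be any polyhedral convex function of the completed matrix. For all but finitely many $\xi$, there is no $\Omega$ with at most $N/C$ entries for which $F_\xi$ uniquely minimizes $f$ subject to the observations.*

*(e) Every $\Omega$ with fewer than $(\log N)/C$ entries fails to distinguish some two different matrices that each have a single interaction.*

Part (d) covers weighted $\ell_1$ minimization over any finite dictionary, however large. The construction uses Gaussian bumps on a grid and a telescoping family on a ternary tree. We tensor both with a fixed set of random rotations. The rotations cancel between correctly paired features and spread out the contribution of other pairs.

The remaining competitors obey a general lower bound.

**Theorem 5.** *Assume A1 and A3. Let $F\ne0$ have a representation $F=X^TGY$, and suppose every such $G$ has at least $k\ge1$ nonzero rows. Consider minimizing one of the following objectives, with fixed weights, subject to fitting the observations exactly:*

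1. *$\alpha\|G\|_1+\beta\|G\|_*$, with $\alpha,\beta\ge0$ not both zero, and prediction $X^TGY$;*
2. *$\|X^TGY\|_*$, with prediction $X^TGY$;*
3. *$\alpha\|G\|_*+\beta\|W\|_*$, with $\alpha,\beta>0$, and prediction $X^TGY+W$.*

*In each case, the probability that some minimizer predicts $F$ is at most $8K^4\mu^{12}\big(T/k+T^2/(ab)\big)$.*

Table 1 collects the consequences of Theorems 1, 4 and 5.

| Method | Entries |
|---|---|
| **Sparse interactive program (2)** | **$O(\log N)$** |
| Any method | $\Omega(\log N)$ |
| $\ell_1$ norm alone, or any polyhedral regularizer | $\Omega(N)$ |
| Nuclear norm of $G$ [19], or of $E$ | $\Omega(N)$ |
| Rank constraint alone [9] | $\Omega(N)$ |
| Nuclear norms of $G$ and of a residual [6] | $\Omega(N)$ |
| $\ell_1$ and nuclear norms, both of $G$ [17] | $\Omega(N)$ |

Table 1: Worst-case number of entries for exact recovery of $F$ with the features of Theorem 4, over all models with $D$-distributed $G$ and $\operatorname{rank}F\le C$.

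The last row shows that the placement of the nuclear norm in [11] is essential.

The separation is consistent with the lower bound of [16], which depends on norm ratios such as $\|G\|_1/\|G\|_F$. In their setting the model class contains members whose nonzero entries have equal size. Here (3) gives $\|G\|_1\le\frac43L\sqrt r\|F\|_F$, so low rank forces the coefficients of *every* member to decay. Accordingly, our separation concerns exact or accurate recovery, and we claim none at constant relative error. It does not depend on exponentially fine precision: by (b), a predictor with at most $T\le N/C$ interactions has relative error $\Omega(T^{-2})$.

## 6 Conclusion

Under identifiability conditions on the fully observed model, low rank removes the number of interactions from the sample complexity of the sparse interactive model. For suitable redundant features this reduces the required number of entries from linear to logarithmic in $N$. The reduction occurs in the regime proposed in [11], where $G$ has high rank and $F$ has low rank. Our features are constructed and our constants are large. It remains open which feature families used in practice behave in this way.

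---

# Supplementary Materials

Sections A and B prove the recovery guarantees, Section C constructs the features, and Section D proves Theorem 5. Let $x_i$ and $y_j$ be the columns of $X$ and $Y$, and put $A_t=\sqrt{mn}\,x_{i_t}y_{j_t}^T$. Then

$$\langle A_t,H\rangle=\sqrt{mn}\,(X^THY)_{i_tj_t},\qquad \mathbb E\langle A_t,H\rangle^2=\|X^THY\|_F^2,\qquad \|A_t\|_\infty\le\mu^2.$$

## A Exact and $\epsilon$-Recovery Sampling Complexity

We first control the sampling by the small-ball method [13].

**Lemma 1.** *Assume A1 and A2, and let $T\ge2^9\mu^8\gamma^2\log(2ab)$ with $\gamma>0$. With probability at least $1-\exp(-T/(8\mu^8))$, every $H$ and $\Delta=X^THY$ satisfy*

$$\|\Delta\|_F\le4\mu^2\|\Delta\|_\Omega+\|H\|_1/\gamma.$$

**Proof.** By homogeneity, it suffices to prove $\|\Delta\|_\Omega\ge1/(4\mu^2)$ on the set

$$\mathcal S=\{H:\|\Delta\|_F=1,\ \|H\|_1\le\gamma\}.$$

Apply A2 to the rows of $\Delta$, then Minkowski's inequality, then A2 to the columns:

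$$\|\Delta\|_1\ge\frac{\sqrt n}\mu\sum_i\|\Delta_{i\cdot}\|_2\ge\frac{\sqrt n}\mu\Big(\sum_j\|\Delta_{\cdot j}\|_1^2\Big)^{1/2}\ge\frac{\sqrt{mn}}{\mu^2}.$$

Thus $z_t=\langle A_t,H\rangle$ has $\mathbb E|z_t|\ge\mu^{-2}$ and $\mathbb Ez_t^2=1$. The function $\phi(z)=\min(|z|,\mu^2/2)$ satisfies $\phi(z)\ge|z|-z^2/(2\mu^2)$. Hence $\mathbb E\phi(z_t)\ge1/(2\mu^2)$.

With independent random signs $\varepsilon_t$, symmetrization and contraction give

$$\mathbb E\sup_{\mathcal S}\Big(\mathbb E\phi(z_1)-\frac1T\sum_t\phi(z_t)\Big)\le2\gamma\,\mathbb E\Big\|\frac1T\sum_t\varepsilon_tA_t\Big\|_\infty\le2\gamma\mu^2\sqrt{\frac{2\log(2ab)}T}\le\frac1{8\mu^2}.$$

Changing one sample changes the supremum by at most $\mu^2/(2T)$. By the bounded differences inequality, the supremum exceeds $1/(4\mu^2)$ with probability at most $\exp(-T/(8\mu^8))$. Finally, $\|\Delta\|_\Omega\ge T^{-1}\sum_t\phi(z_t)$. ∎

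**Proof of Theorems 1 and 2.** Put $F_0=X^TG_0Y$, $H=\hat G-G_0$ and $\Delta=X^THY$. The triangle inequality and (3) give

$$\begin{aligned}\|\hat G\|_1-\|G_0\|_1&\ge\|H\|_1-2\|H_M\|_1-2\|(G_0)_{M^c}\|_1\\&\ge\tfrac12\|H\|_1-2L\|\Delta\|_*-2\|(G_0)_{M^c}\|_1.\end{aligned}$$

Mirsky's inequality states that $\|F_0+\Delta\|_*\ge\sum_i|\sigma_i(F_0)-\sigma_i(\Delta)|$. Splitting the sum at $i=r$ gives

$$\|F_0+\Delta\|_*-\|F_0\|_*\ge\|\Delta\|_*-2\sqrt r\|\Delta\|_F-2\sum_{i>r}\sigma_i(F_0).$$

Add $\lambda$ times this inequality to the previous one. The left side is at most zero, because $G_0$ is feasible. The terms in $\|\Delta\|_*$ have a nonnegative sum, because $\lambda\ge2L$. Hence

$$\|H\|_1\le4\lambda\zeta+4\lambda\sqrt r\|\Delta\|_F.\tag{5}$$

Apply Lemma 1 with $\gamma=8\lambda\sqrt r$. Since $\|\Delta\|_\Omega\le2\eta$,

$$\|\Delta\|_F\le8\mu^2\eta+\frac\zeta{2\sqrt r}+\frac12\|\Delta\|_F.$$

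This is the first bound of Theorem 2, and (5) then gives the second. Theorem 1 is the case $\zeta=\eta=0$. ∎

## B Convergence Analysis

The next lemma shows that a low-rank matrix close to a distributed model must correlate with some single interaction.

**Lemma 2.** *Assume A1 and (4). Let $M$ be $D'$-distributed and let $\mathcal L=\{X^TH_MY:H\in\mathbb R^{a\times b}\}$. Every $R\in\mathbb R^{m\times n}$ satisfies*

$$\|R\|_F^2\le\operatorname{dist}_F(R,\mathcal L)^2+C_1\|R\|_*\|XRY^T\|_\infty.$$

**Proof.** Let $\mathcal T$ be the map $H\mapsto X^THY$ on matrices supported on $M$. Its adjoint is $\mathcal T^*R=(XRY^T)_M$. The operator $\mathcal T\mathcal T^*$ has range $\mathcal L$, and its nonzero eigenvalues lie in $[\kappa^2,K^4]$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and let $j=\lceil K^4/\kappa^2\rceil$. Then

$$I-(I-\mathcal T\mathcal T^*/K^4)^j\succeq\tfrac12\Pi.$$

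Therefore

$$\|\Pi R\|_F^2\le2\langle R,\mathcal TB\rangle,\qquad B=K^{-4}\sum_{i=0}^{j-1}(I-\mathcal T^*\mathcal T/K^4)^i\,\mathcal T^*R.$$

A matrix $H$ supported on $M$ has $\|H\|\le D'\|H\|_\infty$, so $\|\mathcal T^*\mathcal TH\|_\infty\le K^4D'\|H\|_\infty$. Summing the geometric series gives

$$\|\mathcal TB\|\le K^2D'\|B\|_\infty\le(1+D')^j\|XRY^T\|_\infty.$$

The claim follows from $\langle R,\mathcal TB\rangle\le\|R\|_*\|\mathcal TB\|$. ∎

**Proof of Theorem 3.** Condition on the earlier rounds, and suppose $\|G-G_0\|_F\le e$. We show that the round halves this bound with probability at least $1-p/t$.

*Feasibility.* Since $F$ has rank at most $r$, we have $\|F-E\|_F\le2K^2e$, and so $\|F-E\|_*\le3K^2\sqrt r\,e$. Since $G_0-G$ is $2D$-distributed, $\rho(G_0-G)\le\sqrt{2D}\,e$.

For a uniform index $(i,j)$, the variable $mn(F-E)_{ij}X_{ki}Y_{lj}$ has mean $(X(F-E)Y^T)_{kl}$ and second moment at most $4\mu^4K^4e^2$. With probability at least $1-p/t$, median of means estimates all $ab$ means within $\delta_0e$ from $O(\mu^4K^4\delta_0^{-2}\log(2abt/p))$ entries. This is the stated batch size. On this event $G_0$ is feasible in Step 3.

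*Contraction.* Put $H=G'-G_0$ and $R=X^THY$. Both $G'$ and $G_0$ are feasible, and $\rho$ is a norm, so

$$\rho(H)\le2\sqrt{2D}\,e,\qquad\|R\|_*\le6K^2\sqrt r\,e,\qquad\|XRY^T\|_\infty\le2\delta_0e.$$

Let $M$ consist of the entries of $H$ that are among the $D'$ largest in magnitude in both their row and their column, with ties broken arbitrarily. Removing the $D'$ largest coordinates of a vector $v$ leaves squared norm at most $\|v\|_1^2/D'$. Hence

$$\|H_{M^c}\|_F^2\le2\rho(H)^2/D'\le\big(\kappa e/(16K^2)\big)^2.$$

It follows that $\operatorname{dist}_F(R,\mathcal L)\le\kappa e/16$, and Lemma 2 gives $\|R\|_F\le\kappa e/8$. By (4) and $\kappa\le K^2$,

$$\|H\|_F\le\frac{\|R\|_F+K^2\|H_{M^c}\|_F}\kappa+\|H_{M^c}\|_F\le\frac e4.$$

Step 4 at most doubles this error, because $G_0$ is $D$-distributed. A union bound over the rounds completes the proof. ∎

## C Construction of the Side Features

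### C.1 Random rotations

Let $\|\cdot\|_S$ denote the largest absolute row or column sum. It bounds the spectral norm.

A *base system* is a finite family of pairs of unit vectors $(u_k,v_k)$, together with a coloring $\chi$ of the indices by at most $\Lambda$ colors, that satisfies the following condition.

**B1.** Each $u_k$ is non-orthogonal to at most $\Lambda$ of the vectors $u_{k'}$, and is orthogonal to $u_{k'}$ whenever $k'\ne k$ has the same color. The same holds for the $v_k$.

An array $\beta$ is *monochromatic* if $\beta_{kl}=0$ whenever $\chi(k)\ne\chi(l)$. A matrix $Q$ *interpolates* $\beta$ if $u_k^TQv_l=\beta_{kl}$ whenever $\chi(k)=\chi(l)$. We consider two further conditions.

**B2.** Every monochromatic $\beta$ is interpolated by some $Q$ with $\|Q\|\le\Lambda\|\beta\|_S$.

**B3.** Every monochromatic $\beta$ is interpolated by some $Q$ with $\|Q\|_F\le\Lambda\|\beta\|_F$.

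Assign a rotation $O_c\in SO(h)$ to each color $c$. Let $\Phi$ and $\Psi$ have block rows

$$\Phi_k=u_k^T\otimes O_{\chi(k)},\qquad\Psi_k=v_k^T\otimes O_{\chi(k)}.\tag{6}$$

The rows of one color are orthonormal, so $\|\Phi\|,\|\Psi\|\le\sqrt\Lambda$. For monochromatic $\tau$ the rotations cancel:

$$\Phi^T(\tau\otimes I_h)\Psi=\Big(\sum_{k,l}\tau_{kl}u_kv_l^T\Big)\otimes I_h.\tag{7}$$

In this subsection, $\mathbb E$ is over independent Haar rotations. For four colors, not necessarily distinct, put

$$f(A)=O_{c_1}O_{c_2}^TAO_{c_3}O_{c_4}^T,\qquad f^\circ(A)=f(A)-\mathbb Ef(A).$$

Write $|A|$ for the number of nonzero entries of $A$.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for all $h$ large in terms of $\Lambda$, some choice of rotations satisfies*

$$|\langle B,f^\circ(A)\rangle|\le C_0\sqrt{|B|(|A|+|B|)(\log h)/h}\tag{8}$$

*for all choices of four colors and all $A,B\in\{0,\pm1\}^{h\times h}$ with $A$ 1-distributed.*

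**Proof.** We use the following inequality [12, Theorem 5.17]. Equip a product of copies of $SO(h)$ with the $\ell_2$ sum of the Frobenius metrics. An $\ell$-Lipschitz function exceeds its mean by $u$ with probability at most $\exp(-(h-2)u^2/(24\ell^2))$.

Since $\|A\|\le1$, the function $\langle B,f(A)\rangle$ is $4\sqrt{|B|}$-Lipschitz. If $|A|+|B|=s$ and $h\ge4$, then (8) fails with probability at most $2h^{-C_0^2s/768}$. There are at most $\Lambda^4(s+1)(2h^2)^s$ choices of colors and such pairs. For large $C_0$ and $h$, the sum over $s\ge1$ is below one. ∎

Fix these rotations. Inequality (8) has three consequences.

**R1.** For $c\ne c'$, all entries of $O_cO_{c'}^T$ are $O(\sqrt{(\log h)/h})$. To see this, take $c_3=c_4$ and $|A|=|B|=1$.

**R2.** For fixed $\epsilon'>0$ and $A$ as in Lemma 3, only $O(\log h)$ entries of $f^\circ(A)$ exceed $\epsilon'$ in magnitude. Indeed, let $B$ carry the signs of $t\le h$ such entries. Then $\epsilon't\le C_0\sqrt{2t\log h}$. This gives $t=O(\log h)$, and rules out $t=h$ for large $h$.

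**R3.** For real 1-distributed $A$ and $B$, we have $|\langle B,f^\circ(A)\rangle|=o(1)\|A\|_F\|B\|_F$ uniformly as $h\to\infty$.

To prove R3, note that the adjoint of $f^\circ$ has the same form as $f^\circ$. For sign matrices we may therefore assume $|B|\le|A|$, and (8) gives the bound $C_0\sqrt{2|A||B|(\log h)/h}$. Now let a real $A$ have sorted nonzero magnitudes $a_1\ge a_2\ge\cdots$. Then $A=\sum_j(a_j-a_{j+1})A^{(j)}$, where $A^{(j)}$ carries the signs of the $j$ largest entries. Summation by parts and Cauchy–Schwarz give

$$\sum_j(a_j-a_{j+1})\sqrt j\le\|A\|_F\sqrt{1+\log h}.$$

Expanding both $A$ and $B$ in this way proves R3.

**Lemma 4.** *Fix $\Lambda$, $D'$ and $\epsilon\in(0,1)$, and put $L_0=10\Lambda^5/\epsilon$. For $h$ large in terms of these parameters only, every base system satisfies:*

*(i) Under B2, $\|H_M\|_1\le\epsilon\|H\|_1+L_0\|\Phi^TH\Psi\|_*$ for all $H$ and all 1-distributed $M$.*

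*(ii) Under B3, $\|\Phi^TH\Psi\|_F\ge\|H\|_F/(2\Lambda)$ for all $D'$-distributed $H$.*

**Proof.** Put $\mathcal G(H)=\Phi\Phi^TH\Psi\Psi^T$. In $h\times h$ blocks,

$$\mathcal G(H)_{kl}=\sum_{k',l'}\langle u_k,u_{k'}\rangle\langle v_{l'},v_l\rangle\,O_{\chi(k)}O_{\chi(k')}^TH_{k'l'}O_{\chi(l')}O_{\chi(l)}^T.\tag{9}$$

The sum has at most $\Lambda^2$ nonzero terms, and each block of $H$ occurs in at most $\Lambda^2$ such sums.

Let $c_1,\dots,c_4$ be the colors in a nonzero term, in order. Its mean follows from $\mathbb EO=0$ and $\mathbb EO_{ij}O_{kl}=\delta_{ik}\delta_{jl}/h$.

- If $c_1=c_2$ and $c_3=c_4$, then B1 forces $(k',l')=(k,l)$, and the term equals $H_{kl}$.
- If $c_1=c_4\ne c_2=c_3$, the matrix product has mean $(\operatorname{tr}H_{k'l'}/h)I_h$.
- If $c_1=c_3\ne c_2=c_4$, it has mean $H_{k'l'}^T/h$.
- In every other case it has mean zero.

Consequently,

$$\mathcal G(H)=H+\beta(H)\otimes I_h+\mathcal E(H)+\mathcal W(H),\qquad\mathcal W=\mathcal G-\mathbb E\mathcal G.\tag{10}$$

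Here $\beta(H)$ is monochromatic and depends only on the traces of the blocks $H_{kl}$ with $\chi(k)=\chi(l)$. The map $\mathcal E$ has norm at most $\Lambda^2/h$, for both $\|\cdot\|_\infty$ and $\|\cdot\|_F$.

*(i)* We build an approximate dual certificate and then correct its few large errors, in the manner of [3]. Let $S=\operatorname{sign}(H_M)$. Each block row and block column of $S$ has at most $h$ nonzeros, so $\|\beta(S)\|_S\le\Lambda^2$. Let $Q_0$ interpolate $\beta(S)$, with $\|Q_0\|\le\Lambda^3$. The $(k,l)$ block of $\Phi(Q_0\otimes I_h)\Psi^T$ is $(u_k^TQ_0v_l)O_{\chi(k)}O_{\chi(l)}^T$. By R1,

$$\|\Phi(Q_0\otimes I_h)\Psi^T-\beta(S)\otimes I_h\|_\infty=o(1).$$

Let $S'$ keep the entries of $\mathcal W(S)$ that exceed $\epsilon/2$ in magnitude. Since $\|\mathcal W(S)\|\le2\Lambda^2$, each row and column of $\mathcal W(S)$ has squared norm at most $4\Lambda^4$. Hence $\|S'\|_S\le8\Lambda^4/\epsilon$.

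Apply R2 to the terms of (9), with $\epsilon'=\epsilon/(2\Lambda^2)$. It shows that each block of $S'$ has $O(\log h)$ nonzeros. In (9) for $\mathcal G(S')$, every nonzero term other than $S'_{kl}$ contains a factor $O_cO_{c'}^T$ with $c\ne c'$. By R1,

$$\|\mathcal G(S')-S'\|_\infty=O\big((\log h)^{3/2}/\sqrt h\big)=o(1).$$

Set $Q=\Phi^T(S-S')\Psi-Q_0\otimes I_h$. Then $\|Q\|\le\Lambda+8\Lambda^5/\epsilon+\Lambda^3\le L_0$. By (10),

$$\|\Phi Q\Psi^T-S\|_\infty\le\|\mathcal W(S)-S'\|_\infty+o(1)\le\epsilon$$

for large $h$. Therefore $\|H_M\|_1=\langle S,H\rangle\le\langle Q,\Phi^TH\Psi\rangle+\epsilon\|H\|_1$, which proves (i).

*(ii)* By König's edge coloring theorem, $H$ is a sum of $D'$ disjointly supported 1-distributed matrices. Apply R3 to the terms of (9), and sum by Cauchy–Schwarz. This gives $\langle H,\mathcal W(H)\rangle=o(1)\|H\|_F^2$.

Write $H=H_1+H_2$, where $H_1=\tau\otimes I_h$ is the orthogonal projection of $H$ onto the matrices of this form with $\tau$ monochromatic. Then $\beta(H)=\beta(H_1)$, and $H_2$ is orthogonal to $\beta(H)\otimes I_h$. By (10),

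$$\|\Phi^TH\Psi\|_F^2=\langle H,\mathcal G(H)\rangle=\|H_2\|_F^2+\langle H_1,\mathbb E\mathcal G(H_1)\rangle+o(1)\|H\|_F^2.$$

By (7), the middle term equals $h\|V\|_F^2$, where $V=\sum\tau_{kl}u_kv_l^T$. If $Q$ interpolates $\tau$ as in B3, then $\|\tau\|_F^2=\langle Q,V\rangle\le\Lambda\|\tau\|_F\|V\|_F$. The middle term is thus at least $\|H_1\|_F^2/\Lambda^2$, which proves (ii). ∎

### C.2 Two base systems

Fix a depth $d$, and let $J=3^d$.

*The path.* Use coordinates $e_0,\dots,e_{J-1}$. For $0\le k\le2J-2$ let $v_k=u_k$, where

$$u_{2i}=e_i,\qquad u_{2i+1}=(e_i+e_{i+1})/\sqrt2.$$

Color $k$ by its residue modulo 6.

*The tree.* Use one coordinate $e_i$ for each node $i$ of the complete ternary tree of depth $d$. Write $|i|$ for the depth of $i$. The children of $i$ are denoted $ic$, where $c$ ranges over the nonzero elements of $\mathbb F_2^2$. Let $0<\theta\le\frac12$ and $\nu=\sqrt{1+3\theta^2}$. For an internal node $i$ and $z\in\mathbb F_2^2$, put

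$$u_{i,z}=\frac12\Big(e_i+\sum_{c\ne0}(-1)^{c\cdot z}e_{ic}\Big),\qquad v_{i,z}=\frac1\nu\Big(e_i-\theta\sum_{c\ne0}(-1)^{c\cdot z}e_{ic}\Big).$$

Give this pair the color $(|i|\bmod3,\ z)$. For each leaf $i$ put $u_i=v_i=e_i$. All leaves receive one further color.

**Lemma 5.** *Place the two systems on disjoint coordinates, with disjoint sets of colors. For an absolute constant $\Lambda$, the result satisfies B1 and B3. If $\theta=\frac14$, it also satisfies B2.*

**Proof.** There are 19 colors. Each support meets at most 20 supports, and distinct indices of one color have disjoint supports. This gives B1. Interpolation can be done separately in the two systems.

On the path, for $i\equiv j\pmod 3$ and indices in range, set

$$Q_{ij}=\beta_{2i,2j},\qquad Q_{i+1,j}=2\beta_{2i+1,2j+1}-\beta_{2i,2j}-\beta_{2i+2,2j+2}.$$

Set all other entries to zero. This $Q$ interpolates $\beta$. Its norm is at most five times that of $\beta$, for both $\|\cdot\|_S$ and $\|\cdot\|_F$.

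On the tree, set $Q_{ij}=\beta_{ij}$ for leaves $i,j$. For internal nodes with $|i|\equiv|j|\pmod3$, working upward from the leaves, set

$$Q_{ic,j}=\frac\nu2\sum_z(-1)^{c\cdot z}\beta_{(i,z),(j,z)}+\theta\sum_{\substack{c'+c''=c\\c',c''\ne0}}Q_{ic',jc''}\qquad(c\in\mathbb F_2^2),\tag{11}$$

where $i0$ means $i$. Set all other entries to zero. In particular $Q_{i,jc}=0$ for $c\ne0$, because its depth difference is 2 modulo 3. Hence, by Fourier inversion,

$$2\nu\,u_{i,z}^TQv_{j,z}=\sum_c(-1)^{c\cdot z}\Big(Q_{ic,j}-\theta\sum_{\substack{c'+c''=c\\c',c''\ne0}}Q_{ic',jc''}\Big)=2\nu\,\beta_{(i,z),(j,z)}.$$

Let $A$ be the part of $Q$ with depth difference 0 modulo 3. The map $A\mapsto(\sum_{c\ne0}A_{ic,jc})_{ij}$ has norm at most $3$ for $\|\cdot\|_S$, and at most $\sqrt3$ for $\|\cdot\|_F$. The case $c=0$ of (11) therefore gives

$$(1-3\theta)\|A\|_S=O(\|\beta\|_S),\qquad(1-\sqrt3\,\theta)\|A\|_F=O(\|\beta\|_F),$$

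where the first bound is used for $\theta=\frac14$. The cases $c\ne0$ express the rest of $Q$ as a bounded combination of submatrices of $\beta$ and $A$. This proves B2 and B3. ∎

### C.3 Proof of Theorem 4

*Parameters.* Take $\theta=\frac14$, $\epsilon=1/(8D)$, $\kappa=1/(64\Lambda)$ and $K=5(\sqrt\Lambda+5)$. Define $D'$ by (4), and take $h$ from Lemma 4. None of these depends on $d$, which we take large. We modify the system in three steps.

*Step 1: Gaussian bumps.* For $0<q\le\frac12$ let $w(\xi)=(q^{(i-\xi)^2})_{i=0}^{J-1}$. Replace each path vector $u_k=v_k$ by the multiple of $w(k/2)$ that agrees with it on its support. Each new entry is at most $q^{|i-k/2|}$, where $|i-k/2|\ge1$. The change in the matrix of base vectors thus has row and column sums $O(q)$.

It follows that $\Phi$ and $\Psi$ change by $O(q)$ in spectral norm, uniformly in $d$. The matrix $\Phi^TH\Psi$ changes by $O(q)\|H\|_1$ in nuclear norm, and by $O(q)\|H\|_F$ in Frobenius norm. Fix $q$ so small that Lemma 4 still holds, with $2\epsilon$ in (i) and $1/(4\Lambda)$ in (ii). We also require the matrix of even-indexed path vectors to be within $\frac12$ of the identity in spectral norm.

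*Step 2: one more coordinate.* Add a coordinate $e_\infty$, and replace $v_{i,z}$ by $v_{i,z}+2^{-|i|}e_\infty$. The added column of coefficients has squared norm at most $4\sum_j(3/4)^j=16$. This step only appends columns to $\Phi^TH\Psi$, so both inequalities persist. From now on, $\Phi$ and $\Psi$ are given by (6) for the modified vectors. Their norms are at most $\sqrt\Lambda+5$, and (7) still holds.

*Step 3: spreading over users and items.* Both matrices have $n_0=h(5J+1)/2$ columns and $a=h(5J-3)$ rows. Let $N=256n_0$. There is a matrix $Z\in\{\pm N^{-1/2}\}^{n_0\times N}$ such that

$$\|Z\|\le5,\qquad\|Z^Tx\|_1\ge\tfrac14\sqrt N\|x\|_2\quad\text{for all }x.\tag{12}$$

This is a standard embedding into $\ell_1$; compare [18]. To verify it, take independent random signs. Khintchine's inequality gives $\mathbb E\|Z^Tx\|_1/\sqrt N\ge\|x\|_2/\sqrt2$. By symmetrization and contraction, the largest shortfall from this mean over the unit ball has expectation at most $2\sqrt{n_0/N}=\frac18$. Comparison with a Gaussian matrix gives $\mathbb E\|Z\|\le\sqrt{\pi/2}\,(1+\frac1{16})<\frac32$. By Markov's inequality, each part of (12) holds with probability at least $\frac23$.

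Put $X=\Phi Z$ and $Y=\Psi Z$. By (12), $Z$ has full row rank and smallest singular value at least $\frac14$.

*Conditions A1–A3.* The rows of $\Phi$ and $\Psi$ have $\ell_1$ norm $O(\sqrt h)$. Together with (12), this gives A1 and A2. The even-indexed path features alone contribute at least $Jh/(4N)\ge a/(20N)$ to the squared norm of each column. This gives A3.

*(a)* For both the nuclear and the Frobenius norm, the norm of $X^THY$ is at least $\frac1{16}$ that of $\Phi^TH\Psi$. This proves (4). A $D$-distributed set is a union of $D$ disjoint 1-distributed sets. Summing inequality (i) over them gives (3) with $L=16DL_0$.

*(b)* For the tree vectors before Step 2, orthogonality of characters gives

$$\frac\nu2\sum_zu_{i,z}v_{i,z}^T=e_ie_i^T-\theta\sum_{c\ne0}e_{ic}e_{ic}^T.$$

Give the index $(i,z)$ the coefficient $\frac\nu2\theta^{|i|}$, and give each leaf the coefficient $\theta^d$. The weighted sum telescopes to $e_\emptyset e_\emptyset^T$, where $\emptyset$ is the root. Since $\sum_zu_{i,z}=2e_i$, after Step 2 the sum is

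$$V_0=e_\emptyset e_\emptyset^T+\nu\sum_{i\text{ internal}}8^{-|i|}e_ie_\infty^T,$$

which has rank at most two.

On the path,

$$w(\xi)_iw(\xi)_j=q^{2\xi^2}q^{i^2+j^2}(q^{-2\xi})^{i+j}.$$

The matrices $w(\xi)w(\xi)^T$ therefore lie in a space of dimension $2J-1$. By the Vandermonde determinant, any $2J-1$ of them with distinct $\xi$ are linearly independent. So for $0<\xi<\frac12$, the matrix $w(\xi)w(\xi)^T$ is a combination of the $2J-1$ path matrices $u_ku_k^T$, and no coefficient vanishes.

Collect the tree and path coefficients in a vector $g$, and let $G_\xi=\operatorname{diag}(g)\otimes I_h$. This matrix is diagonal and invertible. By (7),

$$F_\xi=Z^T\big[(V_0+w(\xi)w(\xi)^T)\otimes I_h\big]Z.\tag{13}$$

Thus $F_\xi$ has rank at most $3h$ and Frobenius norm $O(\sqrt h)$.

Now let $G$ have at most $s$ nonzero rows, where $4s<3^{d-1}$. The block rows of $\Phi^TG\Psi$ vanish at all but $4s$ tree nodes. Choose a depth $j\le d-1$ with $4s<3^j\le12s$. Some node $i$ at this depth has a zero block row, whereas the $(i,\infty)$ block of $V_0\otimes I_h$ is $\nu8^{-j}I_h$. Therefore

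$$\|X^TGY-F_\xi\|_F\ge8^{-j}/16\ge(12s)^{-2}/16.$$

*(c)* Let $\Omega$ have $T<J$ entries. Since $a>T$, some nonzero diagonal $H$ has $R_\Omega(X^THY)=0$. By (a), $X^THY\ne0$. So $G_\xi+H$ proves the first claim.

Since $\operatorname{rank}X\ge Jh>T$, some nonzero $x$ in the row space of $X$ vanishes at all observed row indices. Let $y^T$ be a nonzero row of $F_\xi$. Then $F_\xi+xy^T$ proves the second claim.

*(d)* If $f(F_\xi)=+\infty$, then $F_\xi$ is not a unique minimizer. Otherwise the point $(F_\xi,f(F_\xi))$ lies in the relative interior of one of the finitely many faces of the epigraph of $f$. Discard the finitely many $\xi$ whose face contains fewer than $2J-1$ such points.

By (13), any $2J-1$ of the matrices $F_\xi$ are affinely independent. Let $T<2J-2$. Each remaining face then has a direction $(\Delta,c)$ with $\Delta\ne0$ and $R_\Omega(\Delta)=0$. Changing its sign if necessary, we may assume $c\le0$. For small $t>0$, the matrix $F_\xi+t\Delta$ is feasible and $f(F_\xi+t\Delta)\le f(F_\xi)$.

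*(e)* Take the first row of $X$ in each of the $J$ leaf blocks. These rows are distinct. Their entries lie in a common set of at most $2^h$ values, because all leaves use the same rotation. If $2^{hT}<J$, two of these features agree at all observed row indices. Pairing each with the same nonzero feature of $Y$ gives two different matrices with the same observations.

Since $N=\Theta(hJ)$ and $h$ depends only on $D$, a single constant $C$ serves in all five parts. ∎

**Remark.** Take $\theta=\frac12$ and omit Step 2. Condition B3 still holds, so (4) holds and Theorem 3 applies. The diagonal matrix of tree coefficients now has $\ell_1$ norm at least $(3/2)^d$. The matrix that it generates can also be represented by the $4h\times4h$ interactions at the root, with $\ell_1$ norm independent of $d$. For large $d$, program (2) therefore misses the diagonal interaction matrix even when every entry is observed, while Algorithm 1 converges to it.

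## D Lower Bounds for Other Programs

As in [16], we project a descent direction onto the kernel of the measurements. Let $\Pi$ be the orthogonal projection onto the span of $A_1,\dots,A_T$.

**Lemma 6.** *Assume A1 and A3. For fixed $H$ and $\tau>0$,*

$$\Pr\big[\|\Pi H\|_F^2\ge\tau\big]\le\frac{2\mu^4T\|X^THY\|_F^2}{ab\,\tau}+\frac{4K^4\mu^{12}T^2}{ab}.$$

**Proof.** The Gram matrix of the $A_t$ has diagonal entries at least $ab/\mu^4$. For $s\ne t$,

$$\mathbb E\langle A_s,A_t\rangle^2\le K^4\,\mathbb E\|A_s\|_F^2\le K^4\mu^4ab.$$

By Markov's inequality, the off-diagonal part has Frobenius norm at most $ab/(2\mu^4)$, except with probability $4K^4\mu^{12}T^2/(ab)$. On this event the smallest eigenvalue of the Gram matrix is at least $ab/(2\mu^4)$. Hence

$$\|\Pi H\|_F^2\le\frac{2\mu^4}{ab}\sum_t\langle A_t,H\rangle^2.$$

A second application of Markov's inequality finishes the proof. ∎

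**Proof of Theorem 5.** *Objective 1.* Fix $G_*$ minimizing the objective among all representations of $F$. If some solution of the sampled problem predicts $F$, then $G_*$ is also a solution.

Let $G_*$ have $k'\ge k$ nonzero rows. Rescale each of them by a positive factor to Euclidean norm $1/\sqrt{k'}$, and call the result $H_1$. Put $H=H_1+G_*/\|G_*\|_F$, so that $\|H\|_F\le2$. For small $t>0$, the matrix $G_*-tH$ is obtained by multiplying each row of $G_*$ by a factor in $[0,\,1-t/\|G_*\|_F]$. Hence

$$\|G_*-tH\|_1\le\|G_*\|_1-t\sqrt k,\qquad\|G_*-tH\|_*\le\|G_*\|_*-t.$$

Suppose $\|\Pi H\|_F^2<k/(ab)$. Then $\|\Pi H\|_1<\sqrt k$ and $\|\Pi H\|_*<\sqrt{k/\max(a,b)}\le1$. The matrix $G_*-tH+t\Pi H$ fits the observations and has both norms strictly smaller than those of $G_*$. So $G_*$ is not a solution. Lemma 6 with $\tau=k/(ab)$ gives the stated bound.

*Objectives 2 and 3.* Fix any $G_*$ representing $F$, and put $G'=\Pi G_*$. This matrix fits the observations. Apply Lemma 6 with $\tau=\|F\|_F^2/(K^4\min(a,b))$. Since $k\le\max(a,b)$, outside an event of at most the stated probability we have

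$$\|G'\|_*<\|F\|_F/K^2,\qquad\|X^TG'Y\|_*<\|F\|_F.$$

As $\|F\|_F\le\|F\|_*$, no minimizer of objective 2 predicts $F$.

For objective 3, every decomposition $F=X^TGY+W$ has $K^2\|G\|_*+\|W\|_*\ge\|F\|_F$. Its cost is therefore at least $\min(\alpha/K^2,\beta)\|F\|_F$. One of the feasible pairs $(G',0)$ and $(0,X^TG'Y)$ costs strictly less. ∎
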